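# Recurrence of the Quantized Optimum for Arbitrary Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with low-precision weights and activations are trained by accumulating a surrogate gradient in float weights and quantizing after each step. For a two-layer convolutional model with binary or ternary weights, Long, Yin and Xin proved that this iteration visits the optimal quantized weights infinitely often, provided that the teacher is nearly quantized. We determine for which symmetric weight alphabets this proviso can be removed.

For ternary weights it is never needed. For every teacher in $\mathbb R^n$, initialization, admissible learning rate and batch size, an optimum with $k$ nonzero entries has a limiting visiting frequency of at least $1/(k(4+\ln n))$. This bound is asymptotically sharp. For binary weights, recurrence holds for every teacher under mini-batch gradients. Under exact gradients and monotone learning rates, it holds for every teacher outside finitely many hyperplanes. For every larger alphabet and all large $n$, recurrence fails on an open set of teachers.

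## 1 Introduction

A neural network whose weights and activations take only a few values needs little memory and cheap arithmetic. The difficulty lies in training it. One has to solve

$$\min_{w\in\mathcal Q} f(w):=\mathbb E_Z[\ell(w;Z)],\tag{1}$$

where $\mathcal Q$ is the set of low-precision weights and the sample loss $\ell$ is piecewise constant.

The usual method combines BinaryConnect [6] with a straight-through estimator (STE) [4]:

$$y^{t+1}=y^t-\eta_t\,g^t,\qquad w^{t+1}=\mathrm{proj}_{\mathcal Q}(y^{t+1}).\tag{QUANT}$$

Here $g^t$ is a *coarse gradient* at $w^t$, computed with a surrogate for the derivative of the activation.

Long, Yin and Xin [13] analyzed QUANT for labels produced by a real-valued teacher $w^*$. They showed that the iterates $w^t$ generically do not converge. Their main theorem says that the optimum of (1) is nevertheless visited infinitely often when $w^*$ is close to $\mathcal Q$. A full-precision teacher has no reason to be close to $\mathcal Q$, so we ask what happens for an arbitrary teacher.

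### 1.1 Related works

The model and its coarse gradient come from Yin et al. [18]. The work closest to ours is [13], which treats binary and ternary weights with the exact population coarse gradient. It also gives a binary orbit of period three that misses the optimum. It leaves open whether the optimum can be missed with ternary weights.

Jeong, Xin and Yin [12] proved recurrence for training on a fixed finite sample with label noise, assuming an exactly binary teacher. Eamaz [8] studies when STE training comes to rest, and bounds the average loss when it does not. Residence times of a single oscillating weight are discussed in [14, 17]. We know of no recurrence theorem for arbitrary teachers.

BinaryConnect has been related to dual averaging and to the conditional gradient method [3, 7]. In the present model, QUANT is Welling's herding iteration [15], whose averages are controlled by perceptron and conditional gradient arguments [9, 2]. See [1, 11] for bounds on related greedy dynamics. Our Lemma 3 adapts these known arguments. They locate the average of the iterates, but do not say whether the point nearest to the teacher is ever selected.

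We borrow four further ideas.

- The convex hull of the unit ternary vectors is an ordered weighted $\ell_1$ ball [20].
- One binary coordinate with a constant step is a sigma-delta modulator, and hence a circle rotation [10].
- The schedule in Proposition 1 is modeled on switched arrival systems [5].
- The trigonometric test function in the binary proof is of a type used by Yudin [19].

### 1.2 Main contributions

(1) For ternary weights we remove the closeness hypothesis from the main theorem of [13], and add no other. We also find the exact visiting frequency of the optimum, its exact infimum over teachers, and a polynomial bound on the first visit.

(2) For binary weights we remove the hypothesis for every finite batch size. With exact gradients and slowly varying learning rates, we replace it by a condition that holds on an open set of full measure. We show that the hypothesis is necessary if gradients are exact and all learning rates are allowed.

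(3) For every other symmetric alphabet we prove recurrence near the quantized set, and show that closeness cannot be dropped.

**Organization.** Section 2 fixes the model and Section 3 states the main theorem. Section 4 explains the argument and gives the detailed form of each case. Complete proofs are in the appendix.

## 2 Preliminaries

### 2.1 Problem Setup

Let $n\ge2$. The input $Z\in\mathbb R^{m\times n}$ has independent standard Gaussian entries and rows $Z_i^\top$. Fix a nonzero $v\in\mathbb R^m$ and a unit vector $w^*\in\mathbb R^n$, the teacher. With $\sigma(x)=\mathbb 1_{\{x>0\}}$ applied entrywise,

$$\ell(w;Z)=\tfrac12\big(v^\top\sigma(Zw)-v^\top\sigma(Zw^*)\big)^2 .$$

An *alphabet* is a finite set $A=-A\subset\mathbb R$ with at least two elements. We scale it so that its smallest positive letter is $1$, and write $\rho$ for its largest letter. Put

$$\mathcal Q=\{\beta x:\beta\ge0,\ x\in A^n\},\qquad S=\{z\in\mathcal Q:\|z\|=1\}.$$

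The binary and ternary cases are $|A|=2$ and $|A|=3$. The multi-bit case $|A|\ge4$ is the case $\rho>1$.

A deterministic sequence $\eta_t>0$ is *admissible* if it is bounded and $\sum_t\eta_t=\infty$. This is the assumption of [13], and it is in force throughout.

### 2.2 Characterization of Optimal Solutions

**Lemma 1** ([13, Lemma 1]). *For unit $w$, we have $f(w)=\frac{\|v\|^2}{2\pi}\arccos\langle w,w^*\rangle$.*

The loss is invariant under positive scaling. We therefore call $\hat w\in S$ an *optimum* if it maximizes $\langle\cdot,w^*\rangle$ over $S$.

### 2.3 Coarse Gradient

The ReLU STE replaces $\sigma'$ by the derivative of ReLU, which is $\sigma$. The sample coarse gradient is

$$g(w;Z)=Z^\top\big(\sigma(Zw)\odot v\big)\,\big(v^\top\sigma(Zw)-v^\top\sigma(Zw^*)\big).\tag{2}$$

**Lemma 2** ([13, Lemma 2]). *For unit $w$, we have $\mathbb E\,g(w;Z)=\kappa(w-w^*)$, where $\kappa=\|v\|^2/(2\sqrt{2\pi})$.*

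For a batch size $B<\infty$, let $g^t$ be the average of $g(w^t;Z)$ over $B$ fresh independent samples. For $B=\infty$, the setting of [13], let $g^t$ be the expectation.

### 2.4 Weight Quantization Step

The projections of $y$ onto $\mathcal Q$ are the vectors $\langle y,z\rangle z$ for which $z\in S$ maximizes $\langle y,z\rangle$. Since (2) is scale invariant, we normalize $w^t$. With $\gamma_t=\kappa\eta_t$, QUANT becomes

$$w^t\in\arg\max_{z\in S}\langle y^t,z\rangle,\qquad y^{t+1}=y^t+\gamma_t(w^*-w^t+\xi^t).\tag{3}$$

Ties may be broken by any measurable rule that depends only on the past. Let $\mathbb E_t$ denote expectation given the history up to the choice of $w^t$. Then $\mathbb E_t\xi^t=0$, and $\mathbb E_t\|\xi^t\|^2$ is bounded by a constant. For $B=\infty$ we have $\xi^t=0$. For $B<\infty$, statements about trajectories are meant almost surely.

## 3 Main Results

Define the elapsed time and the *visiting frequency* of $z\in S$ by

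$$\tau_T=\sum_{t<T}\gamma_t,\qquad \pi_T(z)=\frac1{\tau_T}\sum_{t<T}\gamma_t\mathbb 1_{\{w^t=z\}}.$$

For a constant learning rate, $\pi_T(z)$ is the fraction of iterations spent at $z$. We say that *the optimum is recurrent* if $w^t$ is an optimum for infinitely many $t$. Since $\tau_T\to\infty$, this follows from $\liminf_T\pi_T(\hat w)>0$.

**Definition 1.** A learning rate is *slowly varying* if $\sum_{t<T}|\gamma_{t+1}-\gamma_t|=o(\tau_T)$. A teacher is *resonant* if $\sqrt n\,\langle h,w^*\rangle\in\mathbb Z$ for some $h\in\mathbb Z^n$ with $0<\|h\|_\infty\le n$.

Every monotone admissible rate is slowly varying. The resonant teachers lie on finitely many hyperplanes, so they form a closed null subset of the sphere.

**Theorem 1.** *The following hold for every initialization and every admissible learning rate.*

1. ***Binary weights.*** *If $B<\infty$, the optimum is recurrent for every teacher. If $B=\infty$ and the rate is slowly varying, it is recurrent for every non-resonant teacher.*

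2. ***Ternary weights.*** *For every teacher, every $B\le\infty$ and every optimum $\hat w$ with $k$ nonzero entries, $\pi_T(\hat w)$ converges and*
$$\lim_{T\to\infty}\pi_T(\hat w)\ \ge\ \frac1{k(4+\ln n)}.$$

3. ***Multi-bit weights.*** *Let $|A|\ge4$ and $B\le\infty$. There are positive constants $c_A,C_A,n_A$, depending only on $A$, with the following properties. The optimum is recurrent if $\mathrm{dist}(w^*,S)<c_A/n$. For $n\ge n_A$, there is a nonempty open set of teachers whose optimum is unique and is visited only finitely often. This set depends only on $A$ and $n$, and lies within distance $C_A/\sqrt n$ of $S$.*

Together with the periodic binary example of [13], or with Proposition 1 below, this gives a classification.

**Corollary 1.** *Call recurrence unconditional if it holds in every dimension, for every teacher, initialization and admissible rate. With exact gradients, recurrence is unconditional if and only if $A$ is ternary. With a finite batch size, it is unconditional if and only if $A$ is binary or ternary.*

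## 4 Proof Sketch

Binary weights can be studied coordinate by coordinate. For the other alphabets we use the polytope $P=\mathrm{conv}\,S$. Let $p$ be the Euclidean projection of $w^*$ onto $P$, and let $d=w^*-p$. Then

$$\langle d,x\rangle\le\langle d,p\rangle\qquad\text{for all }x\in P.\tag{4}$$

Write $\bar w^T=\tau_T^{-1}\sum_{t<T}\gamma_tw^t$.

**Lemma 3.** *For every alphabet and batch size, $\bar w^T\to p$ and $y^T/\tau_T\to d$. If $B=\infty$, then*

$$\|\bar w^T-p\|\le\frac{2}{\tau_T}\Big(\|y^0\|+\Big(\sum_{t<T}\gamma_t^2\Big)^{1/2}\Big).$$

The question is thus where the optimum sits relative to $p$. For ternary weights, every representation of $p$ as an average of points of $S$ must use the optimum. For larger alphabets, the optimum can lie outside the face of $P$ exposed by $d$.

### 4.1 Binary Weights

Let $I=\{j:w_j^*\ne0\}$. For $j\in I$ put

$$s_j=\mathrm{sign}(w^*_j),\qquad q_j=\frac{1-\sqrt n|w_j^*|}2<\frac12,\qquad u_j^t=\frac{\sqrt n}2s_jy_j^t,\qquad b_j^t=\mathbb 1_{\{s_jw_j^t<0\}}.$$

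Then $b_j^t=1$ if $u_j^t<0$, and $b_j^t=0$ if $u_j^t>0$. The iterate $w^t$ is optimal exactly when $b_j^t=0$ for all $j\in I$. For $B=\infty$, (3) reads

$$u_j^{t+1}=u_j^t+\gamma_t(b_j^t-q_j).\tag{5}$$

If $q_j\le0$, then $u_j^t$ never decreases under (5), and it gains at least $\gamma_t$ whenever $b_j^t=1$. It therefore becomes nonnegative, after which $b_j^t=1$ at most once more. So only the coordinates in $J=\{j\in I:q_j>0\}$ matter.

For a teacher without zero entries, the closeness hypothesis of [13] is $\sum_{j\in J}q_j<1$. It cannot be weakened while all learning rates are allowed.

**Proposition 1.** *If $B=\infty$ and $\sum_{j\in J}q_j\ge1$, there are an initialization and an admissible learning rate for which no iterate is optimal.*

With a slowly varying rate, the rescaled vector $X^t=(u_j^t/\gamma_t)_{j\in J}$ behaves on average like a rotation of a torus.

**Lemma 4.** *Let $B=\infty$ and $J\neq\emptyset$, and let the rate be slowly varying. The probability measures $\Lambda_T=\tau_T^{-1}\sum_{t<T}\gamma_t\delta_{X^t}$ are tight. Every weak limit point $\Lambda$ is supported on $K=\prod_{j\in J}[-q_j,1-q_j]$, and*

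$$\int e^{2\pi i\langle h,x\rangle}\,d\Lambda(x)=0\qquad\text{for all }h\in\mathbb Z^J\text{ with }\sum_{j\in J}h_jq_j\notin\mathbb Z .$$

For finite batches, a drift argument shows that the wrong coordinates return infinitely often to within $O(\gamma_t)$ of zero. One batch then corrects all of them with probability bounded below.

**Theorem 1 (Binary Case).**

*(a) If $B<\infty$, the optimum is recurrent.*

*(b) If $B=\infty$, the rate is slowly varying and $w^*$ is non-resonant, then $\liminf_T\pi_T(\hat w)>0$.*

*(c) Suppose in (b) that $1,\sqrt n w_1^*,\dots,\sqrt nw_n^*$ are linearly independent over $\mathbb Q$, as they are for almost every teacher. Then*

$$\lim_{T\to\infty}\pi_T(\hat w)=\prod_{j=1}^n\min\Big\{1,\frac{1+\sqrt n|w_j^*|}2\Big\}.$$

### 4.2 Ternary Weights

Fix an optimum $\hat w$ with $k$ nonzero entries. It is supported on $k$ entries of $w^*$ of largest magnitude, with matching signs. Signed permutations preserve $S$, so we may assume

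$$w_1^*\ge\dots\ge w_n^*\ge0,\qquad \hat w=z_k,\qquad\text{where } z_j=\frac{e_1+\dots+e_j}{\sqrt j}.$$

Let $a_j=\sqrt j-\sqrt{j-1}$ for $j\ge1$, and let $a=(a_1,\dots,a_n)$. Then $\langle a,z_j\rangle=1$ for every $j\le n$. Expand

$$p=\sum_{j=1}^n\mu_jz_j,\qquad a=\sum_{j=1}^n\nu_jz_j .$$

Explicitly, $\mu_j=\sqrt j(p_j-p_{j+1})$ and $\nu_j=\sqrt j(a_j-a_{j+1})$ for $j<n$, while $\mu_n=\sqrt n\,p_n$ and $\nu_n=\sqrt n\,a_n$.

The key step is a discrete maximum principle. The function $j\mapsto\langle p,z_j\rangle$ can attain its maximum only where $\mu_j>0$, and this forces it to attain its maximum at $k$.

**Lemma 5.** *The $\mu_j$ are nonnegative and sum to one. Moreover,*

$$\mu_k\ \ge\ \frac{\nu_k}{\|a\|^2}\ \ge\ \frac1{k(4+\ln n)}.$$

Tilting the vector $a$ slightly separates $z_k$ from the rest of $S$. This turns information on averages into information on visits.

**Lemma 6.** *For all $T\ge1$, we have $|\pi_T(z_k)-\mu_k|\le9(k+1)^2\,\|a\|\,\|\bar w^T-p\|$.*

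**Theorem 1 (Ternary Case).**

*(a) For every $B\le\infty$, we have $\pi_T(\hat w)\to\mu_k\ge\nu_k/\|a\|^2$. The limit does not depend on the initialization, learning rate, batch size or tie-breaking rule.*

*(b) Over teachers whose optimum is unique and has $k$ nonzero entries, the infimum of this limit is exactly $\nu_k/\|a\|^2$. This is $(1+o(1))/(k\ln n)$ as $k\to\infty$ with $k<n$.*

*(c) If $B=\infty$, $y^0=0$ and the rate is constant, then*

$$|\pi_T(\hat w)-\mu_k|\le9(k+1)^2\sqrt{\frac{4+\ln n}{T}} .$$

*In particular, $\hat w$ is visited before time $T$ whenever $T\ge81(k+1)^6(4+\ln n)^3$.*

**Example 1.** The ternary hypothesis of [13] is $\sum_{j\ne k}\lambda_j<1$, where $w^*=\sum_j\lambda_jz_j$. Take $w^*$ proportional to $a+\varepsilon z_k$. As $\varepsilon\downarrow0$, this sum tends to $\|a\|-\nu_k/\|a\|$, which is unbounded in $n$. Already for $n=4$ and $k=3$ it is about $1.08$, so the hypothesis fails. The frequency of the optimum tends to about $0.064$, while the bound in Theorem 1 is about $0.062$.

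### 4.3 Multi-bit Weights

Let $\Delta$ be the least distance between two distinct points of $S$.

**Lemma 7.** *For every $z\in S$ and $B\le\infty$:*

*(a) $\liminf_T\pi_T(z)\ge1-2\|w^*-z\|/\Delta^2$.*

*(b) If $\mathrm{dist}\big(\frac{w^*+z}2,P\big)<\frac12\mathrm{dist}(w^*,P)$, then $z$ is visited only finitely often.*

Part (a) gives the positive statement, because $\Delta^2$ is at least of order $1/n$. For the negative statement we use a teacher with one outlier. Informally, the optimum clips the outlier in order to resolve many small entries. The clipping error accumulates in $y^t$, and eventually forces a scale that is too coarse for those entries.

**Proposition 2.** *Let $|A|\ge4$. There is an integer $L=L(A)$ such that the following holds for all large $n=1+L+N$. Put*

$$x^*=(2\rho-1,\ \rho^{-1}\mathbf 1_L,\ \mathbf 1_N),\qquad\hat x=(1,\ \rho^{-1}\mathbf 1_L,\ \mathbf 1_N).$$

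*The teacher $w^*=x^*/\|x^*\|$ has the unique optimum $\hat w=\hat x/\|\hat x\|$. The hypothesis of Lemma 7(b) holds for $z=\hat w$, and $\|w^*-\hat w\|=O_A(n^{-1/2})$.*

## 5 Concluding Remarks

The behavior of QUANT is not monotone in the number of levels. Ternary weights always return to the optimum. Binary weights do so generically under slowly varying rates, and always under sampling noise. Larger alphabets can abandon the optimum for good.

Our results concern exact gradients or fresh samples, and do not cover reuse of a fixed data set. We have not determined the binary visiting frequency for finite batches. For multi-bit weights, the largest radius that guarantees recurrence lies between the orders $1/n$ and $1/\sqrt n$, and its exact order remains open.

## Appendix

### Proof of Lemma 3

Put $x^t=y^t-\tau_td$ and $M^t=\sum_{s<t}\gamma_s\xi^s$. Then $x^{t+1}=x^t+\gamma_t(p-w^t+\xi^t)$, so

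$$\tau_T(p-\bar w^T)=x^T-y^0-M^T.\tag{6}$$

Since $w^t$ maximizes $\langle y^t,\cdot\rangle$ over $P$, inequality (4) gives

$$\langle x^t,p-w^t\rangle=\langle y^t,p-w^t\rangle-\tau_t\langle d,p-w^t\rangle\le0 .$$

If $B=\infty$, it follows that $\|x^{t+1}\|^2\le\|x^t\|^2+4\gamma_t^2$. With (6), this proves the stated bound.

In general, both $Y_t=\|x^t\|^2$ and $Y_t=\|M^t\|^2$ satisfy $\mathbb E_tY_{t+1}\le Y_t+C\gamma_t^2$ for a constant $C$. Let $\bar\gamma=\sup_t\gamma_t$. For $t\ge1$ we have $\gamma_t^2/\tau_{t+1}^2\le\bar\gamma(1/\tau_t-1/\tau_{t+1})$. Hence $Y_t/\tau_t^2+C\bar\gamma/\tau_t$ is a nonnegative supermartingale, and it converges almost surely. Its expectation tends to zero, because $\mathbb EY_t\le Y_0+C\bar\gamma\tau_t$. By Fatou's lemma, its limit is zero.

Thus $x^t/\tau_t\to0$ and $M^t/\tau_t\to0$. Both claimed limits follow. ∎

### Proof of Proposition 1

Label $J=\{1,\dots,r\}$, and note that $r\ge3$. We choose $u^0\in\mathbb R^r$ and admissible steps so that every $u^t$ in (5) has a negative entry and no zero entry.

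*Case $\sum_jq_j=1$.* Let $T_i=q_1+\dots+q_i$ with $T_0=0$, and let $0<\varepsilon<\min_jq_j$. Start from $u_j^0=q_j(T_{j-1}-\varepsilon)$ and repeat the steps $q_1,\dots,q_r$ cyclically. We claim that

$$u_j^i=q_j\big(T_{j-1}-T_i-\varepsilon+\mathbb 1_{\{j\le i\}}\big),\qquad 0\le i\le r.$$

For $i<r$, the right side is negative when $j=i+1$ and positive otherwise. The claim therefore follows from (5) by induction. It gives $u^r=u^0$, so the orbit is periodic and never optimal.

*Case $\sum_jq_j>1$.* By continuity there are $\alpha>1$ and $\theta\in(0,1)$ with

$$\big((1-q_i)/\theta\big)^\alpha\le\sum_{j\ne i}q_j^\alpha\qquad\text{for all }i.\tag{7}$$

Call $u$ *generic* if the numbers $u_j/(1-q_j)$ are nonzero and distinct. From a generic state, all but finitely many steps $\gamma$ lead to a generic state. Indeed, each forbidden equality is affine in $\gamma$ and fails at $\gamma=0$.

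Start at a generic state with a negative entry. At a state $u$, let $W=\{j:u_j<0\}$ and $x=\min_{j\notin W}u_j/q_j$, with $\min\emptyset=\infty$. If $|W|\ge2$, let $R_1>R_2$ be the two largest values of $-u_j/(1-q_j)$. Choose a step that preserves genericity, as follows.

1. If $x<1$, take $\gamma\in(1,2)$.
2. If $x\ge1$ and $|W|=1$, take $\gamma\in(x,x/\theta)$.
3. If $x\ge1$, $|W|\ge2$ and $R_1>1$, take $\gamma\in(1,\min\{R_1,2\})$.
4. If $x\ge1$, $|W|\ge2$ and $R_1\le1$, take $\gamma\in(R_2,R_1)$.

Under rules 1 and 2, a positive entry turns negative. Under rules 3 and 4, a negative entry stays negative. Rule 4 leaves exactly one negative entry, so it is never used twice in a row. All other steps exceed $1$, so $\sum_t\gamma_t=\infty$.

It remains to bound the steps. For this it suffices to bound $V=\sum_j(u_j^+)^\alpha$, since that bounds $x$ in rule 2.

Under rule 2 with $W=\{i\}$, entry $i$ adds at most $((1-q_i)x/\theta)^\alpha$ to $V$. Every other entry satisfies $u_j\ge q_jx$, and so removes at least $u_j^\alpha-(u_j-q_jx)^\alpha\ge(q_jx)^\alpha$. By (7), $V$ does not increase.

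Under the other rules $\gamma<2$, so the negative entries add at most $r2^\alpha\gamma$. If $U=\max_ju_j>1$, the largest entry removes at least $\alpha(U-1)^{\alpha-1}\gamma\min_jq_j$. Hence $V$ does not increase when $U$ exceeds some constant $U_0$. When $U\le U_0$, the next value of $V$ is at most $r(U_0+2)^\alpha$. So $V$ is bounded. ∎

### Proof of Lemma 4

*Support.* Fix $j\in J$. Let $K_j=[-q_j,1-q_j]$ and $E_t=\mathrm{dist}(u_j^t,\gamma_tK_j)$.

If $b_j^t=0$, then $u_j^t\ge0$ and it moves down by $q_j\gamma_t$. If $b_j^t=1$, then $u_j^t\le0$ and it moves up by $(1-q_j)\gamma_t\ge q_j\gamma_t$. Neither move passes the far end of $\gamma_tK_j$. Therefore

$$E_{t+1}\le(E_t-q_j\gamma_t)^++|\gamma_{t+1}-\gamma_t| .$$

Summing gives $\sum_{t<T}\min\{E_t,q_j\gamma_t\}\le E_0+o(\tau_T)$. Hence

$$\int\min\{\mathrm{dist}(x_j,K_j),q_j\}\,d\Lambda_T(x)\to0.$$

So the mass outside any neighborhood of $K$ tends to zero. This proves tightness and the claim on the support.

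*Fourier coefficients.* Restrict $u^t,b^t,q$ to $J$. Let $\phi$ be a compactly supported $C^1$ function equal to $e^{2\pi i\langle h,x\rangle}$ on $[-3,3]^J$. The derivative of $\gamma\mapsto\gamma\phi(u/\gamma)$ is $\phi(x)-x\cdot\nabla\phi(x)$ at $x=u/\gamma$, which is uniformly bounded. Since $u^{t+1}/\gamma_t=X^t+b^t-q$,

$$\gamma_{t+1}\phi(X^{t+1})=\gamma_t\phi(X^t+b^t-q)+O(|\gamma_{t+1}-\gamma_t|).$$

When $X^t\in[-2,2]^J$, we have $\phi(X^t+b^t-q)=e^{-2\pi i\langle h,q\rangle}\phi(X^t)$, because $b^t$ is an integer vector. The remaining times $t<T$ have total weight $o(\tau_T)$.

Sum over $t<T$ and divide by $\tau_T$. The boundary terms vanish in the limit because the steps are bounded. We obtain

$$\big(1-e^{-2\pi i\langle h,q\rangle}\big)\int\phi\,d\Lambda_T\to0,$$

which proves the claim. ∎

### Proof of Theorem 1 (Binary Case)

**(a)** On the coordinates in $I$, write $u^{t+1}=u^t+\gamma_t\zeta^t$, where $\zeta^t_j=-\frac{\sqrt n}{2\kappa}s_jg_j^t$. Then $\mathbb E_t\zeta^t=b^t-q$, and $\mathbb E_t\|\zeta^t\|^2\le C$ for some $C\ge1$.

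*Returns.* Let $D_t$ be the Euclidean norm of the negative part of $u^t$. For real $u,h$ we have $((u+h)^-)^2\le(u^--h)^2$. Also, $u_j^t<0$ implies $b_j^t-q_j\ge\frac12$. Hence

$$\mathbb E_tD_{t+1}^2\le D_t^2-\gamma_tD_t+C\gamma_t^2 .$$

If $D_t>2C\gamma_t$, the right side is at most $(D_t-\gamma_t/4)^2$, and so $\mathbb E_tD_{t+1}\le D_t-\gamma_t/4$.

Fix $t_0$, and let $t_1$ be the first $t\ge t_0$ with $D_t\le2C\gamma_t$. Summing the last inequality for the stopped process gives

$$\mathbb E\sum_{t_0\le t<t_1}\gamma_t\le4\,\mathbb ED_{t_0}<\infty.$$

Thus $t_1<\infty$ almost surely. Since $t_0$ is arbitrary, $D_t\le2C\gamma_t$ infinitely often.

*Correction in one step.* Let $w\in S$ be non-optimal. For $R>0$ put

$$\mathcal C=\{x\in\mathbb R^n:\ s_jx_j>R\text{ for all }j\in I,\ \ \langle x,w\rangle<0\}.$$

This set is open, and $\langle x,w^*\rangle>0$ on it. It is nonempty, since we can make $s_jx_j$ very large at an index with $s_jw_j<0$.

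Formula (2) is even in $v$, so we may assume that some $v_i$ is positive. With positive probability, $-Z_i\in\mathcal C$ for all $i$ with $v_i>0$, and $Z_i\in\mathcal C$ for all $i$ with $v_i<0$. On this event,

$$-g(w;Z)=\|v\|_1\sum_{i:\,v_i>0}v_i(-Z_i).$$

Take $R$ large and require this event of all $B$ samples. Since $S$ is finite, we obtain $\delta>0$ with the following property. Whenever $w^t$ is non-optimal, the conditional probability that $\zeta_j^t>2C$ for all $j\in I$ is at least $\delta$. If also $D_t\le2C\gamma_t$, this event makes every $u_j^{t+1}$ positive.

Let $G_t$ be the event that $w^t$ or $w^{t+1}$ is optimal. We have shown that $\sum_t\mathbb E_t\mathbb 1_{G_t}=\infty$ almost surely. Lévy's conditional Borel–Cantelli lemma [16, §12.15] says that events $G_t$, each determined by time $t+1$, occur infinitely often almost surely on the set where this sum diverges. This proves (a).

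**(b)** A non-resonant teacher has no entry equal to $0$ or $\pm1/\sqrt n$. So its optimum is unique, and $r=|J|$ satisfies $1\le r\le n-1$.

Let $O=(0,\infty)^J$. The coordinates outside $J$ eventually have the right sign, so

$$\Lambda_T(O)-o(1)\le\pi_T(\hat w)\le\Lambda_T(\overline O).\tag{8}$$

By tightness and the portmanteau theorem, it suffices to show that $\Lambda(O)>0$ for every limit point $\Lambda$. Consider

$$\Psi(x)=\Big(\sum_{j\in J}\sin2\pi x_j-r+1\Big)\prod_{j\in J}(1+\sin2\pi x_j)^r .$$

A point of $K\setminus O$ has a coordinate in $[-\frac12,0]$, so $\Psi\le0$ on $K\setminus O$.

Let $m_r=\int_0^1(1+\sin2\pi x)^r\,dx=2^{-r}\binom{2r}r$. Then $m_{r+1}-m_r=\frac r{r+1}m_r$. The constant Fourier coefficient of $\Psi$ is therefore

$$m_r^r\Big(\frac{r^2}{r+1}-r+1\Big)=\frac{m_r^r}{r+1}>0 .$$

Every other frequency $h$ of $\Psi$ satisfies $0<\|h\|_\infty\le r+1\le n$. If $\langle h,q\rangle$ were an integer, so would be $\sqrt n\sum_{j\in J}h_js_jw_j^*$, contradicting non-resonance. Lemma 4 now gives $\int\Psi\,d\Lambda>0$, and hence $\Lambda(O)>0$.

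**(c)** Now $\langle h,q\rangle\notin\mathbb Z$ for all integer $h\ne0$. By Lemma 4, the image of each limit point $\Lambda$ on $\mathbb R^J/\mathbb Z^J$ is Haar measure. Since $K$ is a unit cube, $\Lambda$ gives no mass to its boundary and is Lebesgue measure on $K$. Both sides of (8) thus tend to $\prod_{j\in J}(1-q_j)$, which is the stated product. ∎

### Proof of Lemma 5

*Estimates on $a$.* By Jensen's inequality,

$$a_j-a_{j+1}=\int_{-1}^1\frac{1-|s|}{4(j+s)^{3/2}}\,ds\ge\frac1{4j^{3/2}}.\tag{9}$$

Thus $\nu_j\ge1/(4j)$ for all $j\le n$. For $j\ge2$, Cauchy–Schwarz gives $a_j^2\le\int_{j-1}^j\frac{dx}{4x}$. Hence

$$\|a\|^2\le\frac{4+\ln n}4.\tag{10}$$

These bounds prove the second inequality of the lemma.

Pairing the two expansions with $a$ gives $\sum_j\nu_j=\|a\|^2$ and $\sum_j\mu_j=\langle a,p\rangle$. If $z\in S$ has $j$ nonzero entries, then $\langle a,z\rangle\le\langle a,z_j\rangle=1$. So $\langle a,\cdot\rangle\le1$ on $P$.

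*The $\mu_j$ are convex weights.* Let $p'$ list the absolute values of the entries of $p$ in decreasing order. Then $p'\in P$ and $\|p'\|=\|p\|$. The rearrangement inequality gives $\langle w^*,p'\rangle\ge\langle w^*,p\rangle$. By uniqueness of the projection, $p'=p$. Hence every $\mu_j$ is nonnegative.

We know that $\sum_j\mu_j\le1$. If the inequality were strict, $p$ would be interior to $P$, because $0$ is. Then $w^*=p$ would be interior to the unit ball, which is false. So $\sum_j\mu_j=1$.

Consequently $\langle d,p\rangle$ is the average of the numbers $\langle d,z_j\rangle$ with weights $\mu_j$. By (4),

$$\mu_i>0\quad\Longrightarrow\quad\langle d,z_i\rangle=\langle d,p\rangle\ge\langle d,z_k\rangle.\tag{11}$$

*Maximum principle.* Let $M=\max_j\langle p,z_j\rangle$. Then

$$1=\langle a,p\rangle=\sum_j\nu_j\langle p,z_j\rangle\le M\|a\|^2 .$$

Let $i$ be any index attaining $M$. We have $p_1+\dots+p_j\le M\sqrt j$ for $0\le j\le n$, with equality at $j=i$. Taking differences gives $p_i\ge Ma_i$, and also $p_{i+1}\le Ma_{i+1}$ if $i<n$. Therefore

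$$\mu_i\ge M\nu_i\ge\nu_i/\|a\|^2>0.\tag{12}$$

By (11) and the optimality of $z_k$,

$$\langle p,z_k\rangle=\langle w^*,z_k\rangle-\langle d,z_k\rangle\ge\langle w^*,z_i\rangle-\langle d,z_i\rangle=M .$$

So $k$ also attains $M$, and (12) applies with $i=k$. ∎

### Proof of Lemma 6

Let $\delta=\frac18(k+1)^{-3/2}$ and $e_{n+1}=0$. For $\varepsilon=\pm\delta$ put $h=a+\varepsilon(e_k-e_{k+1})$. By (9), $a_j-a_{j+1}\ge2\delta$ for $j\le k+1$. So the entries of $h$ are nonnegative and nonincreasing.

We claim that

$$\langle h,z\rangle\le1+\frac{\varepsilon}{\sqrt k}\mathbb 1_{\{z=z_k\}}\qquad\text{for all }z\in S,\tag{13}$$

with equality at $z_1,\dots,z_n$.

The equalities are immediate. If $z$ has $j\ne k$ nonzero entries, then $\langle h,z\rangle\le\langle h,z_j\rangle=1$. If $z\ne z_k$ has $k$ nonzero entries, then either its support is not $\{1,\dots,k\}$ or it has a negative entry. In both cases,

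$$\langle a,z\rangle\le1-\frac{a_k-a_{k+1}}{\sqrt k}\le1-\frac{2\delta}{\sqrt k}.$$

The perturbation $h-a$ adds at most $2\delta/\sqrt k$. This proves (13).

Average (13) along the trajectory, and use $\langle h,p\rangle=1+\varepsilon\mu_k/\sqrt k$. For both signs of $\varepsilon$ we get

$$\frac{\varepsilon}{\sqrt k}\big(\mu_k-\pi_T(z_k)\big)\le\langle h,p-\bar w^T\rangle .$$

Finally, $\|h\|\le\|a\|+\sqrt2\,\delta\le\frac{17}{16}\|a\|$ and $\sqrt k/\delta\le8(k+1)^2$. The lemma follows from Cauchy–Schwarz. ∎

### Proof of Theorem 1 (Ternary Case)

**(a)** Combine Lemmas 3, 5 and 6.

**(b)** For $w^*=a/\|a\|$, the projection onto $P$ is $a/\|a\|^2$. Indeed, this point is the convex combination $\sum_j(\nu_j/\|a\|^2)z_j$. It satisfies (4), because $\|a\|\ge1$ and $\langle a,\cdot\rangle\le1$ on $P$. So $\mu_k=\nu_k/\|a\|^2$ for this teacher.

For $\varepsilon>0$, the teacher proportional to $a+\varepsilon z_k$ has the unique optimum $z_k$. The projection onto $P$ is continuous, so its coefficient $\mu_k$ tends to $\nu_k/\|a\|^2$ as $\varepsilon\downarrow0$. With (a), this identifies the infimum. The asymptotic form follows from $\nu_k\sim1/(4k)$ for $k<n$ and $\|a\|^2\sim\frac14\ln n$.

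**(c)** Lemma 3 gives $\|\bar w^T-p\|\le2/\sqrt T$. Insert this and (10) into Lemma 6. For the stated $T$, the error is at most $1/((k+1)(4+\ln n))<\mu_k$. Hence $\pi_T(\hat w)>0$. ∎

### Proof of Lemma 7

**(a)** For $z'\in S\setminus\{z\}$ we have $1-\langle z',z\rangle\ge\Delta^2/2$. Therefore

$$\frac{\Delta^2}2\big(1-\pi_T(z)\big)\le\langle z-\bar w^T,z\rangle\le\|z-\bar w^T\|.$$

By Lemma 3, the right side tends to $\|z-p\|$. This is at most $\|z-w^*\|$, because projection onto $P$ is nonexpansive and fixes $z$.

**(b)** The hypothesis implies $d\ne0$. Suppose that $w^t=z$ infinitely often. At those times $\langle y^t,z-p\rangle\ge0$, so Lemma 3 gives $\langle d,z-p\rangle\ge0$. By (4), every $x\in P$ then satisfies

$$\Big\langle d,\frac{w^*+z}2-x\Big\rangle\ge\frac12\langle d,w^*-p\rangle+\frac12\langle d,z-p\rangle\ge\frac12\|d\|^2 .$$

Thus $\mathrm{dist}(\frac{w^*+z}2,P)\ge\frac12\|d\|$, contrary to the hypothesis. ∎

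### Proof of Proposition 2

*The optimum.* Let $N\ge L$. Let $\beta x$, with $\beta>0$ and $x\in A^n$, be any projection of $x^*$ onto $\mathcal Q$. Since $\rho\hat x\in A^n$,

$$\|x^*-\beta x\|\le\|x^*-\hat x\|=2(\rho-1).$$

Put $\varepsilon=2(\rho-1)/\sqrt L$. The two long blocks of $x$ then contain letters $\alpha,\alpha'$ with $|\beta\alpha-1|\le\varepsilon$ and $|\beta\alpha'-1/\rho|\le\varepsilon$.

For small $\varepsilon$, both letters are positive and $\alpha/\alpha'$ is close to $\rho$. The only pair of positive letters with ratio $\rho$ is $(\rho,1)$, and $A$ is finite. So for $L$ large in terms of $A$, we have $\alpha'=1$ and $|\beta-1/\rho|\le\varepsilon$.

Each $x_j$ must be a letter nearest to $x_j^*/\beta$. On the three blocks, these numbers are within $O_A(\varepsilon)$ of $\rho(2\rho-1)$, $1$ and $\rho$. For large $L$, their unique nearest letters are $\rho$, $1$ and $\rho$. Hence $x=\rho\hat x$, and $\hat w$ is the unique optimum.

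Fix such an $L$ and let $n\to\infty$. The implied constants below depend only on $A$.

*The midpoint is close to $P$.* Let $x^\pm=(\rho,\pm\mathbf 1_L,\mathbf 1_N)\in A^n$. The vector

$$\tfrac12(x^*+\hat x)=(\rho,\ \rho^{-1}\mathbf 1_L,\ \mathbf 1_N)$$

is a convex combination of $x^+$ and $x^-$. Each $x\in\{x^*,\hat x,x^+,x^-\}$ has $\|x\|^2=n+O(1)$, so $x/\|x\|$ is within $O(1/n)$ of $x/\sqrt n$. It follows that

$$\mathrm{dist}\Big(\frac{w^*+\hat w}2,P\Big)=O(1/n),\qquad\|w^*-\hat w\|=O(n^{-1/2}).$$

*The teacher is farther from $P$.* Let $h=\mathbf 1_n/\sqrt n+e_1/\rho$, so that $\|h\|\le2$. If $z\in S$ has $k$ nonzero entries, each has magnitude at most $\rho/\sqrt k$. Hence

$$\langle h,z\rangle\le\sqrt{\frac kn}+\frac1{\sqrt k}\le1+\frac1{\sqrt n},$$

where the last step is $(1-1/\sqrt k)(1-\sqrt{k/n})\ge0$. On the other hand,

$$\langle h,w^*\rangle=1+\frac{2-1/\rho}{\sqrt n}+O(1/n).$$

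Thus $\mathrm{dist}(w^*,P)\ge\frac{1-1/\rho}{2\sqrt n}-O(1/n)$. Since $\rho>1$, the hypothesis of Lemma 7(b) holds for all large $n$. ∎

### Proof of Theorem 1 (Multi-bit Case)

*Failure on an open set.* Uniqueness of the optimum $\hat w$ and the strict inequality in Lemma 7(b) both persist under small changes of the teacher. A small neighborhood of the teacher in Proposition 2 is therefore the required open set.

*Recurrence near $S$.* Let $\omega$ be the least nonzero absolute determinant of a $2\times2$ matrix with entries in $A$. Take linearly independent $x,x'\in A^n$, with normalizations $z,z'$. Let $k\ge2$ be the number of indices with $(x_j,x_j')\ne(0,0)$.

These $k$ plane vectors are not all parallel, so at least $k-1$ pairs of them are non-parallel. Lagrange's identity gives

$$\|z-z'\|^2\ge1-\langle z,z'\rangle^2=\frac{\sum_{i<j}(x_ix_j'-x_jx_i')^2}{\|x\|^2\|x'\|^2}\ge\frac{(k-1)\omega^2}{k^2\rho^4}\ge\frac{\omega^2}{2\rho^4n}.$$

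Antipodal points of $S$ satisfy the same final bound, because $\omega\le2\rho^2$. Hence $\Delta^2\ge2c_A/n$ with $c_A=\omega^2/(4\rho^4)$. By Lemma 7(a), $\liminf_T\pi_T(\hat w)>0$ whenever $\|w^*-\hat w\|<c_A/n$. ∎
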